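# A Complexity Threshold for Robust Sequential Patrol Planning with Local Diffusion Models on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangers plan month after month, and poachers react to what happened the month before. Kong et al. (2025) model this reaction with a conditional diffusion model and protect one month's patrol against a KL ball around it. They leave the sequential problem open. We show that its complexity changes sharply with the radius $\rho$ of the ball. We consider parks made of $K$ grid cells, with finitely many effort levels and counts, an additive utility, and a local denoiser with bounded output.

For $\rho=0$, approximating the best utility per cell and month is EXPTIME-hard. For $\rho=K^{1-a}$, with any fixed $a\in(0,1)$, it is PSPACE-hard. For $\rho=\eta K$, with any fixed $\eta>0$, a randomized algorithm finds an $\epsilon$-optimal plan in time $O(K\log K)$. It works for every horizon, respects a hard monthly budget, and assumes neither fast mixing nor weak interactions. It also works for Rényi balls of every order above one, if the plan is compared with the optimum at radius $(1+\epsilon)\rho$. The hidden constant is very large, so the result concerns complexity rather than practice.

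## 1 Introduction

In green security, today's patrol shapes tomorrow's threat. Patrolling one cell pushes poachers into its neighbors, so a good plan must look ahead. Kong et al. (2025) learn this response with a graph diffusion model conditioned on the previous month's patrol. They compute a mixed patrol that is robust to all distributions in a KL ball around the prediction. Their guarantee covers one month, and they name sequential decision-making as the next step.

That step looks out of reach. The number of states is exponential in the size of the park, and a learned network can create arbitrarily strong interactions between cells. Robustness then adds an adversary with exponentially many moves.

We show that the adversary makes the problem easier. A model that errs by a fixed amount in each cell calls for a radius proportional to $K$, since KL divergence adds over independent cells. At that radius nature can afford two things. It can cut every interaction across a sparse grid of lines, and it can overwrite the state of the park a few blocks at a time. These moves remove long-range dependence in space and in time, which is what makes nominal planning hard.

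Two difficulties remain. The learned model and its cut version may be almost mutually singular, so an ordinary simulation lemma does not compare them. Also, the patrol budget and nature's budget couple all blocks in every month. We resolve the first by paying for approximations with radius, and the second with a game whose size does not depend on $K$.

Our contributions, all for the model of Sections 3 and 4, are as follows. (1) **Near-Linear Planning:** For $\rho=\eta K$ and large parks, we compute an $\epsilon$-optimal KL-robust plan for any horizon in time $O(K\log K)$ (Theorem 5.4). (2) **Beyond KL:** With a slightly enlarged radius in the benchmark, the same holds for Rényi balls of order above one. These balls do not let nature stage rare park-wide catastrophes, so the result is not an artifact of KL. (3) **Threshold:** The problem is PSPACE-hard at $\rho=K^{1-a}$ and EXPTIME-hard at $\rho=0$ (Theorem 6.1). The second bound separates robust from nominal planning for deterministic algorithms, with no complexity assumption. (4) **Decentralized Plans:** With a fixed KL multiplier and no binding patrol budget, each block can plan alone (Proposition 5.5).

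## 2 Related Works

**Green Security and Diffusion Models.** Xu et al. (2021) plan sequential patrols under interval uncertainty using reinforcement learning and a double oracle. Kong et al. (2025) introduce the one-month game that we repeat. They prove that their algorithm terminates, without bounding its number of iterations. Gottwald et al. (2025) study local score networks from a statistical viewpoint.

**Robust MDPs.** Our game is an $s$-rectangular robust MDP (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). Fast algorithms for this class enumerate the states (Ho et al., 2026). Schnitzer et al. (2025) use factored structure to simplify the inner minimization. Shi et al. (2023) show that total-variation robustness bounds the span of the value function and can lower sample complexity. Appendix D uses the same idea for KL balls.

**Planning on Networks.** Succinct MDPs are EXPTIME-hard in general (Littman, 1997; Papadimitriou and Tsitsiklis, 1999). For average reward with local interactions, Qu et al. (2020) show NP-hardness, and they obtain scalable learning when interactions are weak. We allow any fixed interaction strength. We use the shifting technique (Baker, 1994), which Goldberg et al. (2015) applied to planar partition functions, and a mean-field reduction in the spirit of Gast et al. (2012).

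**Reliable Computation.** Our hard instances compute in the presence of noise. The ingredients are restoring organs (von Neumann, 1956), concatenation with local gates (Tsirelson, 1978; Aharonov and Ben-Or, 2008), and agreement by repeated phases (Berman et al., 1989). Gács (2001) achieves reliability even with identical cells. Our cells may differ, which permits a short direct proof.

## 3 Preliminaries on Diffusion Models

The park is a set $\mathcal V\subset\mathbb Z^2$ of $K$ cells. A patrol $\mathbf x$ gives each cell an effort in $\{0,\dots,x_{\max}\}$. An outcome $\mathbf z$ gives each cell a count in $\{0,\dots,z_{\max}\}$, where $z_{\max}\ge1$. The *context* $\mathbf c$ is the previous month's pair $(\mathbf x,\mathbf z)$.

The sampler draws $\mathbf y^T$ with independent centered Gaussian coordinates and iterates

$$y_k^{t-1}=m_{k,t}(\mathbf y^t,\mathbf c)+\beta_t\xi_k^t,\qquad t=T,\dots,1,$$

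where the $\xi_k^t$ are independent standard Gaussians. It outputs the count $z_k$ nearest to $y_k^0$. We write $p(\cdot\mid\mathbf c)$ for the law of $\mathbf z$. Static features such as elevation are absorbed into $m_{k,t}$.

**Assumption 1 (Locality).** The mean $m_{k,t}$ depends only on cells within $\ell_\infty$ distance $R\ge1$ of $k$.

**Assumption 2 (Bounded output).** There are numbers $\lambda_t$ with $\frac12\sum_t\lambda_t^2\le\Lambda$ such that

$$|m_{k,t}(\mathbf y,\mathbf c)-m_{k,t}(\mathbf y',\mathbf c')|\le\lambda_t\beta_t\quad\text{whenever }y_k=y_k'.$$

Moreover, given $\mathbf y^1$ and $\mathbf c$, each value of $z_k$ has probability at least $e^{-\Lambda}$.

In particular, $\Lambda\ge\log2$ and $p(\mathbf z\mid\mathbf c)\ge e^{-\Lambda K}$.

An $R$-layer graph convolutional network on the grid satisfies Assumption 1. In the constant-variance sampler of Kong et al., $m_{k,t}=(1-1/t)y_k+\hat z_k/t$, where $\hat z_k$ is the network's prediction of the clean count. If this prediction is clipped to $[0,z_{\max}]$, Assumption 2 holds with $\lambda_t=z_{\max}/(t\beta)$. Then $\Lambda$ depends only on $z_{\max}$ and $\beta$, whatever the weights and the number of steps.

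## 4 Problem Formulation

The feasible patrols are $\mathcal X=\{\mathbf x:\sum_kx_k\le B\}$. The utility is $u(\mathbf x,\mathbf z)=\sum_ku_k(x_k,z_k)$, with arbitrary $u_k\in[0,1]$.

**Ambiguity Sets.** For $\alpha\in[1,\infty]$, let $D_\alpha(\tau\|Q)=\frac1{\alpha-1}\log\sum\tau^\alpha Q^{1-\alpha}$ be the Rényi divergence. Its limits are $D_1=\mathrm{KL}$ and $D_\infty=\max\log(\tau/Q)$. Define

$$\mathcal T_p(\mathbf c,\rho)=\{\tau: D_\alpha(\tau\,\|\,p(\cdot\mid\mathbf c))\le\rho\}.$$

These balls are convex and shrink as $\alpha$ grows. The divergence is additive over products and obeys data processing (van Erven and Harremoës, 2014). We also use three standard facts.

- **(F1)** If $Q'\ge e^{-s}Q$ pointwise, then $D_\alpha(\tau\|Q')\le D_\alpha(\tau\|Q)+s$.
- **(F2)** For $\alpha>1$, Hölder's inequality gives $\tau(E)\le(e^{D_\alpha(\tau\|Q)}Q(E))^{1-1/\alpha}$.
- **(F3)** For any $f$, $\mathbb E_\tau f\le \mathrm{KL}(\tau\|Q)+\log\mathbb E_Qe^f$.

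**Sequential Game.** Each month the defender draws $\mathbf x\in\mathcal X$. Simultaneously, nature draws $\mathbf z$ from some $\tau\in\mathcal T_p(\mathbf c,\rho)$. The defender earns $u(\mathbf x,\mathbf z)$, and $(\mathbf x,\mathbf z)$ becomes the context. Both players may use the history and private randomness. By backward induction, the value of $h$ months satisfies $V_0=0$ and

$$V_{h+1}(\mathbf c,\rho)=\max_{\pi\in\Delta(\mathcal X)}\ \min_{\tau\in\mathcal T_p(\mathbf c,\rho)}\ \mathbb E_{\pi}\mathbb E_{\tau}\big[u(\mathbf x,\mathbf z)+V_h((\mathbf x,\mathbf z),\rho)\big].$$

The maximum and minimum commute. With $\alpha=1$ and one month, this is a discretized form of the game of Kong et al.

For a horizon $H$, put $v_H=V_H/(HK)\in[0,1]$. A *plan* is a strategy of the defender. Its *guarantee* is its worst-case expected utility per cell and month.

## 5 Robust Planning with Diffusion Models

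Section 5.1 cuts the park into blocks, and Section 5.2 shortens the horizon. Section 5.3 reduces what remains to a game of constant size. Section 5.4 gives the guarantees.

Fix $\rho=\eta K$ and $\epsilon\in(0,1)$, and set

$$\delta=\epsilon\min\{1,\eta\}/10,\qquad J=\lceil4\Lambda/\delta\rceil+1,\qquad H_0=\lceil J/\delta\rceil .$$

A *constant* depends only on $\epsilon,\eta,\alpha,R,\Lambda,x_{\max},z_{\max}$. We assume that $K$ exceeds a large enough constant. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly over instances. Running time counts arithmetic operations, random draws and evaluations of a single $m_{k,t}$.

### 5.1 Cutting the Park

**Proposition 5.1.** There are constants $L$ and $M$ for which the following holds. In time $O(KT\log(K/\mathsf{prob}))$, with probability at least $1-\mathsf{prob}$, we can compute a partition into blocks $S$ and a model

$$q(\mathbf z\mid\mathbf c)=\prod_Sq_S(\mathbf z_S\mid\mathbf c_S)$$

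with these properties.

1. Each block lies in an $L\times L$ square. Each entry of $q_S$ is a multiple of $1/M$ and is at least $e^{-2\Lambda|S|}$.
2. Let $r\le2\rho$ and $h\le H_0$. The worst-case total utility of any $h$-month plan against $\mathcal T_p(\cdot,r)$ is at least its worst-case total against $\mathcal T_q(\cdot,r+2\delta K)$, minus $\delta K$. The same holds with $p$ and $q$ exchanged.

*Proof.* See Appendix A.

We write $W_h(\mathbf c,r)$ for the value of the game with $q$ in place of $p$.

### 5.2 Erasing the Initial State

For $\alpha>1$, fact (F2) prevents nature from moving the park to a very unlikely state in one month. It can still do so gradually.

**Proposition 5.2.** For all $h$, $r$, $\mathbf c$ and $\mathbf c'$,

$$W_h(\mathbf c,r+\delta K)\le W_h(\mathbf c',r)+JK.$$

*Proof.* See Appendix B.

### 5.3 The Table Game

**States.** The *type* $\vartheta$ of a block records its shape, its table $q_S$, and its functions $u_k$ rounded down to multiples of $\delta$. Its *class* $i$ records its type and current context. A constant $d$ bounds the number of possible classes. We write $q_i$ for the outcome law of a block in class $i$.

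Let $n$ be the number of blocks, and put

$$\omega=\frac{\delta}{20\Lambda L^2d^2},\qquad\Delta=\lceil\omega n\rceil,\qquad\ell=5d^2\Delta .$$

For large $K$ we have $2\Lambda L^2\ell\le\delta K$.

Let $\mathrm{hist}(\mathbf c)$ count the blocks in each class. For a possibly fractional histogram $\phi$, define $[\phi]$ as follows. Round each count down to a multiple of $\Delta$, and give the remainder of each type to its class with all-zero context. Then $\|[\phi]-\phi\|_1\le2d\Delta$.

Rounded histograms $\mu$ are the *states*. A context *matches* $\mu$ if $\|\mathrm{hist}(\mathbf c)-\mu\|_1\le\ell$. Let $\hat u(\mu)$ be the total rounded utility of the patrols and outcomes that $\mu$ records.

**Moves.** A *patrol table* $N$ at $\mu$ assigns the block patrol $x$ to $N(i,x)$ of the $\mu_i$ blocks in class $i$. We require total effort at most $B$, and that $\Delta$ divides $N(i,x)$ for $x\neq0$.

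An *outcome table* $\nu$ gives each class a law $\nu_i$ on block outcomes, with entries that are multiples of $1/M'$. Here $M'$ is a large constant multiple of $M$. The cost of $\nu$ is

$$I(\nu)=\sum_i\mu_i\,\mathrm{KL}(\nu_i\|q_i).$$

The next state is $\mu'=[\Phi(N,\nu)]$, where

$$\Phi(N,\nu)(\vartheta,x,z)=\sum_{i\text{ of type }\vartheta}N(i,x)\,\nu_i(z).$$

**Value.** Nature plays a mixture $\sigma$ of outcome tables, which is a mixed strategy over mixed strategies in the sense of Kong et al. For $\alpha=1$, it is *admissible at radius $r$* if $\mathbb E_\sigma I\le r$. For $\alpha>1$, we require $I\le r$ on its whole support. Put $w_0=0$ and

$$w_{h+1}(\mu,r)=\max_\pi\min_{\sigma\text{ admissible}}\mathbb E_{N\sim\pi}\mathbb E_{\nu\sim\sigma}\big[\hat u(\mu')+w_h(\mu',r)\big].\tag{1}$$

The numbers of states and tables are bounded by constants. So (1) is a linear program of constant size.

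**Proposition 5.3.** Let $h\le H_0$, and let $\mathbf c$ match $\mu$.

1. The solutions of (1) at radius $r+3\delta K$ yield a plan that takes time $O(K)$ per month. Against $\mathcal T_q(\cdot,r)$, starting from $\mathbf c$, it earns at least $w_h(\mu,r+3\delta K)-3\delta hK$.
2. $W_h(\mathbf c,r+2\delta K)\le w_h(\mu,r)+3\delta hK$.

*Proof.* See Appendix C.

**Algorithm 1.**

1. Compute the block model $q$ and count the blocks of each type.
2. Solve (1) at radius $\rho+5\delta K$ for all states and all $h<H_0$.
3. Write $H=h+jH_0$ with $0\le h<H_0$. Play the $h$-month plan of Proposition 5.3 once, then its $H_0$-month plan $j$ times. Start each from the state $[\mathrm{hist}(\mathbf c)]$ of the current context.

### 5.4 Performance Analysis

**Theorem 5.4.** Fix $\eta>0$, $\epsilon\in(0,1)$ and $\alpha\in[1,\infty]$. There is a constant $C$ such that the following holds under Assumptions 1 and 2, for $K\ge C$, $\rho=\eta K$, and every budget, horizon and initial context. In time $CKT\log(K/\mathsf{prob})$ we can compute a plan and a number $\hat v$ such that, with probability at least $1-\mathsf{prob}$:

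- **Item 1:** The plan's guarantee at radius $\rho$ is at least $\hat v$, and $\hat v\ge v_H(\mathbf c,(1+\epsilon)\rho)-\epsilon$.
- **Item 2:** If $\alpha=1$, then also $\hat v\ge v_H(\mathbf c,\rho)-\epsilon$.

The plan takes time $O(K)$ per month and never exceeds the budget.

*Proof.* Write $\rho_i=\rho+i\delta K$, so that $\rho_{10}\le(1+\epsilon)\rho$. For $h\le H_0$ put

$$g_h(\mathbf c)=w_h([\mathrm{hist}(\mathbf c)],\rho_5)-4\delta hK.$$

By Proposition 5.3(1) with $r=\rho_2$, followed by Proposition 5.1, the $h$-month plan earns at least $g_h(\mathbf c)$ against $\mathcal T_p(\cdot,\rho)$. So Algorithm 1 guarantees

$$\hat v=\big(g_h(\mathbf c)+j\min_{\mathbf c'} g_{H_0}(\mathbf c')\big)/(HK).$$

The minimum can be computed over the constantly many states.

By Propositions 5.3(2) and 5.1,

$$g_h(\mathbf c)\ge W_h(\mathbf c,\rho_7)-7\delta hK\ge V_h(\mathbf c,\rho_{10})-8\delta hK.$$

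Now insert Proposition 5.2 between these two steps, and use $J\le\delta H_0$. For all $\mathbf c'$ and $\mathbf c''$,

$$g_{H_0}(\mathbf c')\ge W_{H_0}(\mathbf c'',\rho_8)-8\delta H_0K\ge V_{H_0}(\mathbf c'',\rho_{10})-9\delta H_0K.$$

The recursion for $V$ gives $V_H(\mathbf c,\rho_{10})\le V_h(\mathbf c,\rho_{10})+j\max_{\mathbf c''}V_{H_0}(\mathbf c'',\rho_{10})$. Hence $\hat v\ge v_H(\mathbf c,\rho_{10})-9\delta$, which proves Item 1.

For $\alpha=1$, let $\kappa=\max\{1,\Lambda/\eta\}$. Appendix D shows that, for every $\epsilon'>0$,

$$v_H(\mathbf c,(1+\epsilon')\rho)\ge v_H(\mathbf c,\rho)-\kappa\epsilon'.\tag{2}$$

Running the algorithm with accuracy $\epsilon/(1+\kappa)$ gives both items. ∎

The plan looks only $H_0=O(\Lambda/\delta^2)$ months ahead, however slowly the model mixes. The constant $C$ is enormous: our bound on the number of states is triply exponential in $L^2$. That cost comes from the two park-wide budgets. The experiments of Kong et al. fix the KL multiplier $\gamma$ instead of the radius. If we do the same, and charge for effort through $u_k$, a single exponential suffices.

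**Proposition 5.5.** Let Assumptions 1 and 2 hold, and let $B\ge x_{\max}K$. Suppose nature may choose any $\tau$ but pays the defender $\mathrm{KL}(\tau\|p(\cdot\mid\mathbf c))/\gamma$. With probability at least $1-\mathsf{prob}$, we can compute a plan whose guarantee is within $\epsilon$ of optimal, in time

$$KT\log(K/\mathsf{prob})\cdot\exp\big(\mathrm{poly}(R,\Lambda,x_{\max},1/\gamma,1/\epsilon)\big).$$

In this plan, each block of side $O(R+R\Lambda^2/(\gamma\epsilon)^2)$ uses only the date and its own context.

*Proof.* See Appendix E.

## 6 Hardness at Smaller Radii

Call an instance *simple* if the park is a rectangle, efforts and counts are binary, $B=K$, $u_k=z_k$, $T=1$ and $R=2$. Its means are given by explicit tables.

**Theorem 6.1.** There is an absolute constant $\Lambda$ such that the following hold for simple instances satisfying Assumptions 1 and 2.

- **Item 1:** With $H$ written in binary, it is EXPTIME-hard to distinguish $v_H(\mathbf c,0)\ge0.9$ from $v_H(\mathbf c,0)\le0.1$.
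- **Item 2:** For every fixed $a\in(0,1)$ and $\alpha$, it is PSPACE-hard to distinguish $v_H(\mathbf c,K^{1-a})\ge0.9$ from $v_H(\mathbf c,0)\le0.1$. This holds even with $H$ polynomial in $K$.

*Proof.* See Appendix F. In outline, the park runs a fault-tolerant verifier and the defender acts as the prover. Most cells display the verdict.

By the time hierarchy theorem, no deterministic polynomial-time algorithm solves the problem in Item 1. On the same instances the block tables are explicit, so Algorithm 1 needs no sampling. It therefore approximates the KL-robust value deterministically with $O(K)$ operations, for every fixed $\eta>0$.

Item 2 shows that the exponent of $K$ in the radius of Theorem 5.4 cannot be lowered unless $\mathrm{PSPACE}=\mathrm{BPP}$. This is true even when the radius in the benchmark is enlarged. Under the same assumption, $C$ cannot be polynomial in $1/\eta$.

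## 7 Conclusion

For local diffusion models on grids, long-run planning is intractable at radius $K^{1-a}$ and approximable in near-linear time at radius $\eta K$. The hardness comes from fragile long-range behavior, which does not survive a small error per cell if nature may choose where to spend it.

Our results concern finite effort levels and counts, additive accuracy, and worst-case complexity. We have not run experiments. We do not know the best dependence on $\eta$ and $\epsilon$, or whether the enlarged radius is necessary for $\alpha>1$.

# Appendix

## A Proof of Proposition 5.1

**Step 1: Cut.** Tile the plane with $L\times L$ squares. A cell is within distance $R$ of another square for at most $4R$ of the $L$ diagonal shifts of the tiling. So we can choose a shift with $b\le4RK/L$ such cells. The blocks are the nonempty intersections of the squares with the park.

Define $q^\circ$ by running the sampler with every input from outside a cell's own block set to zero. Then $q^\circ=\prod_Sq^\circ_S$, each factor depends only on $\mathbf c_S$, and $q_S^\circ\ge e^{-\Lambda|S|}$.

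Fix $\mathbf c$, and let $P,Q$ be $p(\cdot\mid\mathbf c)$ and $q^\circ(\cdot\mid\mathbf c)$ in either order. Given $\mathbf y^t$, the two Gaussian steps have equal covariance. Their means differ in at most $b$ coordinates, by at most $\lambda_t\beta_t$ each. So, for $s>0$, the conditional $s$-th moment of their likelihood ratio under the first step is at most $\exp(s(1+s)b\lambda_t^2/2)$. Multiplying over the steps and applying data processing gives

$$\log\mathbb E_P(P/Q)^s\le s(1+s)\Lambda b.\tag{3}$$

Applying (F3) to $f=s\log(P/Q)$, we obtain

$$\mathrm{KL}(\tau\|Q)\le(1+1/s)\,\mathrm{KL}(\tau\|P)+(1+s)\Lambda b.\tag{4}$$

**Step 2: Compare the balls.** Take $s=4(3\eta+1)/\delta$, and choose $L$ so that $(1+s)\Lambda b\le\delta K/4$. Suppose $D_\alpha(\tau\|P)\le r\le3\eta K$. We claim that some $\tau'$ within total variation $o(1)$ of $\tau$ has $D_\alpha(\tau'\|Q)\le r+\delta K$.

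For $\alpha=1$, take $\tau'=\tau$ and use (4).

For $\alpha>1$, let $E=\{P/Q>e^{\delta K/2}\}$. Markov's inequality and (3) give $P(E)\le e^{-s\delta K/4}=e^{-(3\eta+1)K}$. By (F2), $\tau(E)\le e^{-(1-1/\alpha)K}=o(1)$. Let $\tau'=\tau(\cdot\mid E^c)$. Then $\tau'\le2\tau$, and $Q\ge e^{-\delta K/2}P$ on its support. Hence

$$D_\alpha(\tau'\|Q)\le r+\delta K/2+\frac{\log2}{1-1/\alpha}\le r+\delta K.$$

**Step 3: Estimate.** Each $q^\circ_S$ has constantly many entries, all bounded below by a constant. Run each block $O(\log(K/\mathsf{prob}))$ times in each of its contexts. Round the frequencies to probability vectors with a large constant denominator $M$.

By Hoeffding's inequality and a union bound, with probability at least $1-\mathsf{prob}$ the result satisfies $|\log(q_S/q_S^\circ)|\le\delta$ everywhere. This gives property 1. By (F1), passing between $q^\circ$ and $q$ costs at most $\delta K$ of radius.

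**Step 4: Couple.** Thus every law in $\mathcal T_p(\mathbf c,r)$ is within total variation $o(1)$ of $\mathcal T_q(\mathbf c,r+2\delta K)$, and likewise with $p$ and $q$ exchanged. Replace each move of nature by such a nearby law, and couple the two games. They diverge within $H_0$ months with probability $o(1)$. The expected totals therefore differ by $o(K)\le\delta K$. ∎

## B Proof of Proposition 5.2

Pack the blocks greedily into groups $G_1,\dots,G_J$ of at most $\delta K/(2\Lambda)$ cells each. Some groups may be empty. This is possible because $L^2\le\delta K/(4\Lambda)$.

In the game from $\mathbf c$, nature privately runs an imaginary game from $\mathbf c'$. There it plays optimally at radius $r$ against the defender's actual patrols. In month $j$ it draws the imaginary outcome and outputs it on $G_1\cup\dots\cup G_{\min\{j,J\}}$. On the other groups it draws independently from $q$ at the real context.

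For $j\le J$, the real and imaginary contexts in month $j$ agree on $G_1,\dots,G_{j-1}$. By data processing, the output on $G_1\cup\dots\cup G_j$ has divergence at most $r$ from $q$ at the imaginary context. Switching to the real context on $G_j$ adds at most $2\Lambda|G_j|\le\delta K$, by (F1). The other groups add nothing. For $j>J$ the two contexts agree everywhere. So the strategy is legal at radius $r+\delta K$.

The defender never sees the current imaginary outcome before moving. Its expected imaginary total is therefore at most $W_h(\mathbf c',r)$. The real and imaginary utilities differ in at most $J$ months. ∎

## C Proof of Proposition 5.3

Suppose $\mathbf c$ matches $\mu$. Changing at most $\ell/2$ blocks gives a context $\tilde{\mathbf c}$ with histogram $\mu$. Since $2\Lambda L^2\ell\le\delta K$,

$$e^{-\delta K}\le q(\cdot\mid\mathbf c)/q(\cdot\mid\tilde{\mathbf c})\le e^{\delta K}.\tag{5}$$

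Classes below refer to $\tilde{\mathbf c}$. Also, if $(\mathbf x,\mathbf z)$ matches $\mu'$, then

$$|u(\mathbf x,\mathbf z)-\hat u(\mu')|\le\delta K+L^2\ell\le2\delta K.\tag{6}$$

Both parts are proved by induction on $h$, the case $h=0$ being trivial.

**Part 1.** The defender draws $N$ from the optimal mixture in (1). Within each class it assigns the patrols of $N$ uniformly at random.

After seeing $\mathbf z$, it computes the empirical law $\hat\nu_i$ of the outcomes in each class, taking $\hat\nu_i=q_i$ if the class is empty. It rounds $\hat\nu$ to an outcome table $\nu(\mathbf z)$. By uniform continuity we can choose $M'$ so that rounding moves each $\hat\nu_i$ by at most $\omega$ in $\ell_1$, and each $\mathrm{KL}(\hat\nu_i\|q_i)$ by at most $\delta/4$.

The defender continues from $\mu'=[\Phi(N,\nu(\mathbf z))]$ if the new context matches it. Otherwise it continues from $[\mathrm{hist}(\mathbf x,\mathbf z)]$. All this takes time $O(K)$.

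*The context usually matches.* Fix $N$ and $\mathbf z$. Each coordinate of $\mathrm{hist}(\mathbf x,\mathbf z)$ is a sum of independent hypergeometric variables. Its mean is the corresponding coordinate of $\Phi(N,\hat\nu)$, and its variance is at most $n$. The expected $\ell_1$ deviation is thus at most $d\sqrt n$.

Since $n\ge K/L^2$, the deviation exceeds $\Delta$ with probability $o(1)$. Otherwise the distance to $\mu'$ is at most $\Delta+\Delta+2d\Delta\le\ell$.

*Nature's table is almost admissible.* Under $q(\cdot\mid\tilde{\mathbf c})$, a given $\hat\nu$ has probability at most $e^{-I(\hat\nu)}$, by the method of types. There are at most $(n+1)^{d^2}$ possibilities. With (5), this gives

$$\mathbb E_{q(\cdot\mid\mathbf c)}e^{I(\nu(\mathbf z))}\le e^{\delta K+\delta K/4}(n+1)^{d^2}\le e^{2\delta K}.$$

Let $\tau\in\mathcal T_q(\mathbf c,r)$. For $\alpha=1$, (F3) gives $\mathbb E_\tau I\le r+2\delta K$. For $\alpha>1$, Markov's inequality and (F2) give

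$$\tau(I>r+3\delta K)\le e^{-(1-1/\alpha)\delta K}=o(1).$$

In both cases the law of $\nu(\mathbf z)$ is within total variation $o(1)$ of a mixture admissible at radius $r+3\delta K$. It is also independent of $N$.

All totals lie in $[0,H_0K]$, so the exceptional events cost $o(K)$. By (1), (6) and the induction hypothesis, the plan earns at least

$$w_h(\mu,r+3\delta K)-2\delta K-3\delta(h-1)K-o(K).$$

This proves Part 1.

**Part 2.** For an outcome table $\nu$, draw the blocks independently from the laws $\nu_i$. The log-likelihood ratio against $q(\cdot\mid\tilde{\mathbf c})$ is a sum of $n$ independent bounded terms, with mean $I(\nu)$. It is therefore at most $I(\nu)+\delta K/2$ with probability $1-o(1)$. Let $\tau_\nu$ be the law conditioned on this event. By (5),

$$D_\infty(\tau_\nu\|q(\cdot\mid\mathbf c))\le I(\nu)+\tfrac32\delta K+\log 2\le I(\nu)+2\delta K.$$

Let $\sigma$ be optimal in (1) at radius $r$. By convexity, $\tau=\mathbb E_\sigma\tau_\nu$ lies in $\mathcal T_q(\mathbf c,r+2\delta K)$.

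Fix any $\mathbf x\in\mathcal X$. Setting the patrol to zero in at most $d^2\Delta$ blocks produces a valid patrol table $N$. Before conditioning, the histogram of the modified patrol and $\mathbf z$ has mean $\Phi(N,\nu)$, and each coordinate has variance at most $n$. So with probability $1-o(1)$ under $\tau_\nu$,

$$\|\mathrm{hist}(\mathbf x,\mathbf z)-[\Phi(N,\nu)]\|_1\le2d^2\Delta+\Delta+2d\Delta\le\ell.$$

By (1), (6) and the induction hypothesis, the payoff of $\mathbf x$ against $\tau$, including the continuation value, is at most

$$w_h(\mu,r)+2\delta K+3\delta(h-1)K+o(K).$$

This proves Part 2. ∎

Both parts leave room for an error of $\delta K/4$ in $I$. Logarithms therefore need only be computed to constant precision.

## D Proof of Equation (2)

Write $\operatorname{osc}$ for maximum minus minimum, and let $F_h=u+V_h(\cdot,\rho)$. We show by induction that $\operatorname{osc}F_h\le\kappa K$. This is clear for $h=0$.

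Let $\tau'$ be nature's optimal move at $\mathbf c'$ with continuation $V_h$. Every law has KL divergence at most $\Lambda K$ from $p(\cdot\mid\mathbf c)$. By convexity, $\tau'/\kappa+(1-1/\kappa)\,p(\cdot\mid\mathbf c)$ lies in $\mathcal T_p(\mathbf c,\rho)$. Hence

$$V_{h+1}(\mathbf c,\rho)\le V_{h+1}(\mathbf c',\rho)/\kappa+(1-1/\kappa)\max F_h .$$

Since $V_{h+1}(\mathbf c',\rho)\ge\min F_h$, we get $\operatorname{osc}V_{h+1}\le(1-1/\kappa)\kappa K$. Adding $u$ gives $\operatorname{osc}F_{h+1}\le\kappa K$.

Now let $\tau\in\mathcal T_p(\mathbf c,(1+\epsilon')\rho)$. The law $(\tau+\epsilon'p(\cdot\mid\mathbf c))/(1+\epsilon')$ lies in $\mathcal T_p(\mathbf c,\rho)$ and is within total variation $\epsilon'$ of $\tau$. So the optimal mixed patrol for radius $\rho$ gives $\mathbb E F_h\ge V_{h+1}(\mathbf c,\rho)-\epsilon'\kappa K$ against $\tau$. Summing over the months proves (2). ∎

## E Proof of Proposition 5.5

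Every $\tau$ has KL divergence at most $\Lambda K$ from both $p$ and $q^\circ$. Taking $L\ge R$ and $s=\sqrt{L/R}$ in (4) gives

$$|\mathrm{KL}(\tau\|p)-\mathrm{KL}(\tau\|q^\circ)|\le9\Lambda K\sqrt{R/L}.$$

Choose $L$ to make this at most $\gamma\epsilon K/8$. Estimate the block tables to within a factor $\exp(\pm\min\{\gamma\epsilon/8,\Lambda\})$. Replacing $p$ by the estimate $q$ then changes the guarantee of every plan by at most $\epsilon/4$.

We have $\mathrm{KL}(\tau\|\prod_Sq_S)\ge\sum_S\mathrm{KL}(\tau_S\|q_S)$, with equality for product $\tau$. The utility is additive and the budget does not bind. By induction on the horizon, the value is the sum of the block values, and optimal block plans can be run side by side.

In a block game the context enters only through the penalty. Its value functions $W$ therefore oscillate by at most $2\Lambda|S|/\gamma$. Repeating an optimal $\lceil8\Lambda/(\gamma\epsilon)\rceil$-month plan, as in Algorithm 1, loses at most $\epsilon/4$.

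Each step of value iteration maximizes the concave function

$$\pi\mapsto-\gamma^{-1}\log\mathbb E_{q_S}\exp\big(-\gamma\,\mathbb E_\pi[u+W]\big)$$

over mixtures of at most $(x_{\max}+1)^{L^2}$ patrols. Solving these programs to inverse-polynomial accuracy loses another $\epsilon/4$. The total loss is at most $2\cdot\epsilon/4+\epsilon/4+\epsilon/4=\epsilon$. ∎

## F Proof of Theorem 6.1

### F.1 Verifiers

We use two published results.

- Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space (Goldwasser et al., 2015).
- Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier (Shamir, 1992).

Apply padding to the first result, and sequential repetition to both. For a language in EXPTIME and an input of length $n$, we obtain in polynomial time a verifier with $\mathrm{poly}(n)$ memory bits and a polynomial-size transition circuit. It runs for $\Pi=2^{\mathrm{poly}(n)}$ rounds. For a language in PSPACE, $\Pi=\mathrm{poly}(n)$. We take $\Pi$ to be a power of two.

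In each round the verifier reads one bit from the prover and then one fresh public coin. On yes-instances, the honest prover makes it accept with probability at least $0.99$. On no-instances, every prover makes it accept with probability at most $0.01$.

Add a counter modulo $\Pi$ and a *display bit*. Whenever the counter wraps, the verdict is copied to the display and the verifier is reset. From any initial memory, after $2\Pi$ rounds the display always shows the verdict of a complete execution.

### F.2 Ring Circuits and Refinement

A *ring circuit* has $Y$ cyclically ordered layers of $X$ nodes. Each node is a *source* or a *gate*. A source is an input or a coin. A gate is a Boolean function of some of the three nearest nodes in the previous layer. A *thread* is the circuit obtained by going round the ring repeatedly, with nodes on different laps regarded as distinct.

A *wire* is a chain of copy gates. Two adjacent wires cross by exchanging positions in one layer. So a ring circuit of polynomial size can perform one round of the verifier per lap. Put its input in layer 2 and its coin in layer 3.

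Widen and lengthen the ring so that 99% of its nodes are *display nodes*. By this we mean that all nodes within $\ell_\infty$ distance 5 are copy gates carrying the display bit.

An *organ* has five disjoint trees of copy gates and five disjoint majority circuits. Tree $i$ carries the $i$-th incoming bit to its own entry node in each majority circuit. The majority circuits use copy gates and three-input majorities $\langle\cdot\rangle$, through the identity

$$\langle v\,w\,x\,y\,z\rangle=\langle v\,\langle x\,y\,z\rangle\,\langle w\,x\,\langle w\,y\,z\rangle\rangle\rangle.$$

To *refine* a ring circuit, replace each node by a tile of $U$ layers and $Q$ positions. The last layer of the tile has five *output nodes*, spaced three apart. Each original node also gets a *gadget*.

- For a gate, the five outputs of each predecessor pass through two organs in series. Five disjoint *lanes* then each compute the gate and carry the result to one output node.
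- For a source, five sources of the same kind pass through two organs in series. Five lanes then copy the results to the output nodes.

Incoming wires count as part of the tree or lane that they feed.

For suitable absolute constants $U\ge Q\ge5$, with $U$ even, the gadgets can be laid out disjointly. Each stays within its own tile and the two tiles beside it. To see this, first route the wires between neighboring tiles, in even and then odd pairs. Then evaluate each gadget's gates one at a time, permuting its wires in between.

Every remaining node is *idle*. It copies the node of the previous layer that is one position closer to its tile's middle output position, or the node directly behind if it is already in that position. The result is again a ring circuit.

### F.3 Faults

Suppose each node of a thread has a value, and some nodes are marked *faulty*. The valuation is *sound* if each non-faulty gate applies its function to bits that agree with the values of its non-faulty predecessors. Bits read from faulty predecessors may be arbitrary. A node is *quiet with value $e$* if every node within distance 5 is a non-faulty copy or majority gate with value $e$.

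**Lemma F.1.** Take a sound valuation of the refined thread. Give each original node the majority value of its five outputs. Call it faulty if its gadget contains at least two faulty nodes.

1. The resulting valuation is sound.
2. A non-faulty input has value $e$ if all non-faulty inputs in its gadget have value $e$.
3. Suppose $v$ is quiet with value $e$, and the tiles within distance 5 of $v$ contain no faulty node. Then every node in the tile of $v$ is quiet with value $e$.

*Proof.* Organs have two properties.

(O1) An organ without faults delivers five equal bits.

(O2) Suppose an organ has at most one fault, and at least four of the nodes feeding it are non-faulty with value $e$. Then at least four of its final nodes are non-faulty with value $e$. Indeed, a fault in a tree leaves three correct bits for every majority circuit. A fault in a majority circuit leaves the other four intact.

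Consider a gadget with at most one fault. In each pair of organs, either the second is fault-free, or the first is fault-free and (O2) applies to the second. So the pair delivers a common bit at all five final nodes, or at four of them if the fault lies in the second organ.

It follows that at least four lanes are fault-free and read these common bits. Every non-faulty node thus has at least four non-faulty outputs that carry its value. Applying (O2) twice shows that the common bit read from a non-faulty predecessor is that predecessor's value. This proves 1, and the same argument proves 2.

For 3, the gadgets of nodes within distance 4 of $v$ are fault-free, so all their outputs equal $e$. The gadgets of nodes within distance 3 therefore receive only $e$. They consist of copy and majority gates, so all their nodes equal $e$.

Now take a node within distance 5 of a node in the tile of $v$. It lies in that tile or an adjacent one. If it is not idle, it belongs to one of the gadgets just considered. If it is idle, tracing back reaches such a gadget within two rows of tiles. In both cases it is a non-faulty copy or majority gate with value $e$. ∎

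Refine the verifier's ring $s$ times. Call the final circuit level 0 and the original circuit level $s$. At level 0, let coins be fair and non-faulty. Let every other node be faulty independently with probability $f_0$, in which case its value is flipped.

Gadgets are disjoint and have at most $A=3QU$ nodes. So the faults at each level are independent, with probability at most $f_j$ at level $j$, where $f_{j+1}=(Af_j)^2$.

Fix a rational $f_0>0$ with $A^2f_0\le1/2$ and $242\,QUf_0\le0.01$. Then $f_j\le2^{-2^j}$ and $\sum_jf_j\le2f_0$. Choose the least $s$ with $400\,\Pi XYf_s\le0.01$. Since $s=O(\log n)$, the final ring has polynomial size.

Each level-$s$ coin is fair and independent of everything before its layer. Its value depends only on the coins and flips in its own iterated gadget, which contains only coins, copies and majorities. For fixed flips, negating all those coins negates the value.

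### F.4 The Park

Let the final ring have $Y'$ layers, numbered from 0, and give each node a cell. Place layer $i$ in column $2i$ if $i<Y'/2$, and in column $2(Y'-1-i)+1$ otherwise. Consecutive layers are then at most two columns apart.

Take $T=1$, and define the mean $m_{k,1}$ by the kind of node:

- for a gate, its function of last month's outcomes;
- for an input, last month's effort in that cell;
- for a coin, $1/2$.

Choose $\beta_1$ so that $\Pr(\beta_1\xi>1/2)=f_0$. Rounding then produces exactly the noise of Section F.3. Assumption 2 holds with $\Lambda=\max\{1/(2\beta_1^2),\log(1/f_0)\}$.

The pairs (month, layer) with a fixed difference modulo $Y'$ form one thread. The park runs $Y'$ threads side by side. Take any initial context, and let $H=400\,\Pi Y'$.

**Proof of Item 1.** Fix a thread, and regard all nodes before its first full lap as faulty. Define an *ideal verifier* as follows. It starts from the level-$s$ memory at the end of that lap and is fed the later level-$s$ inputs and coins.

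With probability at least $0.99$, no level-$s$ node in the full laps is faulty. By Lemma F.1(1), the thread then agrees with the ideal verifier.

Discard the partial laps, the first full lap, and the next $2\Pi$ laps. These make up at most 1% of the thread. Also discard the 1% of nodes that do not lie under display nodes.

Take a remaining level-0 node, and apply Lemma F.1(3) to the nested tiles that contain it. It equals the ideal display bit unless a level-$s$ fault occurs, or one of at most $121QU$ specified nodes at some level $j<s$ is faulty. This has probability at most $0.01+121QU\sum_jf_j\le0.02$.

On a no-instance, each level-$s$ input is determined before the next coin is drawn, and that coin is independent of the past. Any plan therefore acts as a randomized prover. The ideal display equals 1 with probability at most $0.01$, so $v_H(\mathbf c,0)\le0.05$.

On a yes-instance, the defender decodes each thread's memory and coins by iterated majority and runs the honest prover. It writes the prover's bit as the effort in each input cell, one month before that cell is read. By Lemma F.1(2), the verifier receives these bits whenever there is no level-$s$ fault. Hence $v_H(\mathbf c,0)\ge0.95$. ∎

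**Proof of Item 2.** Start from a PSPACE verifier, so that $H$ and the park size $K_0$ are polynomial. Place $G=\lceil(200HK_0)^{1/a}\rceil$ non-interacting copies side by side. Then $K=GK_0$ is polynomial, and $r=K^{1-a}$ satisfies $Hr/G\le1/200$.

On a no-instance, the bound $0.05$ still holds in each copy.

On a yes-instance, play the honest plan separately in each copy. Every Rényi ball lies inside the KL ball of the same radius. By the chain rule, any strategy of nature produces a trajectory law with KL divergence at most $Hr$ from the nominal law.

The nominal law is a product over the copies. So the divergences of the individual copies sum to at most $Hr$. By Pinsker's and Jensen's inequalities, their average total variation distance from nominal is at most $\sqrt{Hr/(2G)}\le0.05$. Therefore $v_H(\mathbf c,r)\ge0.9$. ∎
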